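# Convergence Rates of the Generalized Penalty Method for Three-Dimensional Hyperelastic Locking Materials in Contact

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a variational–hemivariational inequality for the frictionless contact of a three-dimensional body subject to the von Mises locking condition. Its stress can be a singular measure, so the usual error analysis of penalty methods, based on a square integrable multiplier, does not apply. Besides the standard conditions for unique solvability, we assume that the material is hyperelastic, without prestress and with coefficients of bounded variation, and that the boundary partition satisfies two geometric conditions. Nothing is assumed about the solution. The locking and contact constraints are penalized by terms of linear growth with parameters $\lambda$ and $\omega$. We prove that the squared displacement error plus the penalty energy is $O(\lambda^{1/2-\eta}+\omega^{1/3-\eta})$ for every $\eta>0$, and that neither exponent can be increased for this sum. The penalty stresses are bounded in $H^{-\alpha}(\mathbb R^3)$ for every $\alpha>1/2$, and this can fail for $\alpha=1/2$. The strain of the constrained solution belongs to $H^\alpha(\Omega)$ for every $\alpha<1/2$. The main tool is a two-point monotonicity inequality for trace-free stresses.

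**Keywords** Variational–hemivariational inequality · Penalty method · Convergence rate · Locking material · Stress concentration

**Mathematics Subject Classification** 49J40 · 47J20 · 74M15 · 74G40

## 1 Introduction

Penalty methods replace a constrained inequality by a family of unconstrained ones, and they are a standard tool in Contact Mechanics [12]. For variational–hemivariational inequalities their convergence was proved in [14] and, together with discretization, in [10]. Xiao and Sofonea [21] allowed the penalty operator to change with the penalty parameter. Their application was a contact model, introduced in [19], for a locking material in the sense of Prager [15]. Their proof uses weak compactness. It gives no speed of convergence and does not address the stress.

We take up these two questions for the same model. The body occupies a domain $\Omega\subset\mathbb R^3$, is clamped on $\Gamma_1$, loaded on $\Gamma_2$, and may touch a foundation on $\Gamma_3$. With the notation of Sect. 2, let

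$$K=\{v\in V:\ |\varepsilon^D(v)|\le k\ \text{ a.e. in }\Omega,\quad v_\nu\le g\ \text{ a.e. on }\Gamma_3\}.$$

**Problem $\mathcal Q$.** *Find $u\in K$ such that*

$$\langle Au,v-u\rangle+\varphi(v)-\varphi(u)+j^0(u;v-u)\ge\langle f,v-u\rangle\qquad\forall v\in K. \tag{1}$$

Given approximate data $k_n,g_n$ and parameters $\lambda_n,\omega_n$, define

$$\langle P_nu,v\rangle=\int_\Omega(|\varepsilon^D(u)|-k_n)^+\frac{\varepsilon^D(u)}{|\varepsilon^D(u)|}\cdot\varepsilon(v)\,dx+\frac{\lambda_n}{\omega_n}\int_{\Gamma_3}p_\nu(u_\nu-g_n)v_\nu\,da .$$

**Problem $\mathcal Q_n$.** *Find $u_n\in V$ such that*

$$\Big\langle Au_n+\frac1{\lambda_n}P_nu_n,v-u_n\Big\rangle+\varphi(v)-\varphi(u_n)+j^0(u_n;v-u_n)\ge\langle f,v-u_n\rangle\qquad\forall v\in V. \tag{2}$$

The method of [21] corresponds to $\omega_n=\lambda_n$. We measure the violation of the constraints by the penalty energy

$$\mathcal R_n=\frac1{\lambda_n}\big\|(|\varepsilon^D(u_n)|-k_n)^+\big\|_{L^2(\Omega)}^2+\frac1{\omega_n}\big\|(u_{n\nu}-g_n)^+\big\|_{L^2(\Gamma_3)}^2 .$$

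Rates for the Signorini problem are known when the solution is regular enough to have a square integrable contact pressure [4]. For locking materials, Demengel and Suquet [6,7] obtained stresses in a space of measures, and concentration does occur. For the related limiting strain models see [3]. Rates with measure-valued multipliers are known in optimal control [11,20], where a state equation makes the constrained quantity Hölder continuous. No such information is available for $\varepsilon^D(u_n)$. To our knowledge, no rate has been proved for Problem $\mathcal Q$.

Our first aim is to find the exponents that govern the method. For every $\eta>0$ we prove

$$\|u_n-u\|_V^2+\mathcal R_n\le C\big(\lambda_n^{1/2-\eta}+\omega_n^{1/3-\eta}+|k_n-k|+\|g_n-g\|_{L^\infty(\Gamma_3)}\big), \tag{3}$$

and we show that neither $1/2$ nor $1/3$ can be increased. Optimality refers to the whole left-hand side. We do not determine the best exponent for $\|u_n-u\|_V$ alone.

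Compared with [21], we require an elastic potential without prestress and with coefficients of bounded variation, a function $p_\nu$ that is independent of $x$ and comparable to $r^+$, and two geometric conditions on $\Gamma_1$ and $\Gamma_3$. We allow Lipschitz domains and Lipschitz functions $g$. The planar model is not treated.

Our second aim is to describe how strongly the stress can concentrate. Under the same hypotheses, the penalty stresses are bounded in $H^{-\alpha}(\mathbb R^3)$ for all $\alpha>1/2$. This is the regularity of a surface measure, and it cannot be improved. A qualitative counterpart follows from [2]: a trace-free, divergence-free symmetric measure vanishes on sets of zero area. That result gives no bound on the penalty stresses, which is what (3) requires.

The proof couples two inequalities. The first bounds the oscillation of the direction of the stress in terms of its concentration. It adapts the translation method of Savaré [17,18], using shifted mollifiers as in [9]. The second bounds the concentration in terms of the oscillation. It rests on the fact that a nonzero trace-free symmetric tensor has rank at least two. We use a test field modelled on the monotonicity formula for varifolds [1] and average its centre against the stress itself, an idea borrowed from interaction Morawetz estimates [5]. The exponent $1/3$ arises from a balance similar to that in [11].

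Section 2 lists the hypotheses and the tools. Section 3 contains the main results, Theorems 5 and 6, with their proofs. Section 4 describes particular cases. Section 5 proves optimality through two mechanical examples.

## 2 Preliminaries

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain with outward normal $\nu$. Its boundary $\Gamma$ is the disjoint union of measurable sets $\Gamma_1,\Gamma_2,\Gamma_3$, and $\Gamma_1$ has positive area. We write $\mathbb S^3$ for the symmetric tensors, and "$\cdot$" and $|\cdot|$ for Euclidean products and norms. The linearized strain is $\varepsilon(v)$, its deviator is $\varepsilon^D(v)$, and $v_\nu=v\cdot\nu$. Let

$$V=\{v\in H^1(\Omega)^3: v=0\text{ on }\Gamma_1\},\qquad\|v\|_V=\|\varepsilon(v)\|_{L^2(\Omega)},$$

and let $\|\gamma\|$ be the norm of the trace operator from $V$ to $L^2(\Gamma_3)^3$. We set

$$\langle Au,v\rangle=\int_\Omega\mathcal A(x,\varepsilon(u))\cdot\varepsilon(v)\,dx,\qquad\langle f,v\rangle=\int_\Omega f_0\cdot v\,dx+\int_{\Gamma_2}f_2\cdot v\,da,$$

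$$\varphi(v)=\int_{\Gamma_3}Fv_\nu^+\,da,\qquad j(v)=\int_{\Gamma_3}j_\nu(x,v_\nu)\,da .$$

The superscript $0$ denotes Clarke's directional derivative. In the following hypotheses $M\ge1$ is a fixed constant.

$$\begin{cases}\mathcal A:\Omega\times\mathbb S^3\to\mathbb S^3\text{ is measurable in }x,\quad\mathcal A(x,0)=0,\\ \mathcal A(x,\cdot)\text{ is }M\text{-Lipschitz and strongly monotone with constant }m_{\mathcal A}>0.\end{cases}\tag{4}$$

$$\begin{cases}j_\nu\text{ is measurable in }x\text{ and locally Lipschitz in }r,\quad j_\nu(\cdot,0)\in L^1(\Gamma_3),\\ |\partial j_\nu(x,r)|\le M(1+|r|),\\ j_\nu^0(x,r_1;r_2-r_1)+j_\nu^0(x,r_2;r_1-r_2)\le\alpha_j|r_1-r_2|^2,\quad0\le\alpha_j\|\gamma\|^2<m_{\mathcal A}.\end{cases}\tag{5}$$

$$f_0\in L^2(\Omega)^3,\qquad f_2\in L^2(\Gamma_2)^3,\qquad 0\le F\in L^2(\Gamma_3).\tag{6}$$

$$p_\nu:\mathbb R\to\mathbb R\text{ is Lipschitz and nondecreasing},\qquad M^{-1}r^+\le p_\nu(r)\le Mr^+.\tag{7}$$

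$$\begin{cases}\lambda_n,\omega_n\in(0,1],\qquad k,k_n\in[M^{-1},M],\\ g,g_n:\Gamma_3\to[M^{-1},M]\text{ are }M\text{-Lipschitz}.\end{cases}\tag{8}$$

By (5) and [13, Theorem 3.47], $j$ is locally Lipschitz and $j^0(u;v)\le\int_{\Gamma_3}j_\nu^0(x,u_\nu;v_\nu)\,da$. The operator $P_n$ is monotone and Lipschitz. Hence Theorems 6 and 9 of [21] give the following.

**Theorem 1** *Assume (4)–(8). Then Problems $\mathcal Q$ and $\mathcal Q_n$ have unique solutions.*

The estimates need three more hypotheses.

$$\begin{cases}\mathcal A(x,\cdot)=\nabla_\xi W(x,\cdot)\text{ with }W(x,0)=0,\text{ and}\\ |W(x,\xi)-W(y,\xi)|\le|a(x)-a(y)|\,|\xi|^2\\ \text{for some vector-valued }a\in BV(\Omega)\cap L^\infty(\Omega).\end{cases}\tag{9}$$

$$\begin{cases}\text{For all small }s>0\text{ there is }\Phi_s:\overline\Omega\to\overline\Omega\text{ such that}\\ \Phi_s-\mathrm{id}\text{ is bounded by }Ms\text{ and is }Ms\text{-Lipschitz},\\ \Phi_s(\Gamma_1)\subset\Gamma_1,\qquad\operatorname{dist}(\Phi_s(\Gamma_1),\Gamma\setminus\Gamma_1)\ge s.\end{cases}\tag{10}$$

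$$\begin{cases}\text{Up to null sets, }\Gamma_3\text{ is a finite (possibly empty) disjoint union of}\\ \text{bi-Lipschitz images of a triangle, on each of which }\nu\text{ is Lipschitz}.\end{cases}\tag{11}$$

Condition (10) says that the clamped part can be slid into itself. Examples are given in Sect. 4.

We shall use Reshetnyak's representation theorem [16]; see also [8, Sect. 3.1]. It has no analogue for the planar deviator.

**Proposition 2** *Let $U\subset\mathbb R^3$ be a bounded domain, star-shaped with respect to a ball. There are linear operators $\mathcal P$ and $\mathcal T$ such that $v=\mathcal Pv+\mathcal T\varepsilon^D(v)$ for all $v\in H^1(U)^3$. The operator $\mathcal P$ is bounded from $L^1(U)^3$ to the polynomial fields of degree at most two, and $\mathcal T$ is bounded from $L^q(U)$ to $W^{1,q}(U)$ for every $1<q<\infty$.*

The next statement collects standard properties of Lipschitz domains.

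**Proposition 3** *The domain $\Omega$ is a finite union of domains that are star-shaped with respect to balls. Moreover:*

(a) *There is a bounded Lipschitz field $X$ on $\mathbb R^3$ such that, for all small $t>0$,*

$$B(y-tX(y),t)\subset\Omega\quad\forall y\in\overline\Omega,\qquad B(y+tX(y),t)\cap\Omega=\emptyset\quad\forall y\in\Gamma.$$

(b) *For $v\in H^1(\Omega)^3$, $x_0\in\overline\Omega$ and small $t>0$, there is $c\in\mathbb R^3$ such that*

$$t^{-3}\int_{\Omega\cap B(x_0,t)}|v-c|^2dx+t^{-2}\int_{\Gamma\cap B(x_0,t)}|v-c|^2da\le Ct^{-1}\int_{\Omega\cap B(x_0,Ct)}|\nabla v|^2dx .$$

(c) *For $v\in H^1(\Omega)^3$ we have $|v(x)|\le C\int_\Omega(|v(y)|+|\nabla v(y)|)\,|x-y|^{-2}dy$ a.e. in $\Omega$.*

In (a) one glues large multiples of the outward vertical directions of the boundary charts by a partition of unity; compare [9]. Part (b) is the scaled Poincaré and trace inequality, and (c) follows from Sobolev's integral representation.

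Finally, for $0\le\mu\in L^1(\mathbb R^3)$ we write $\mu(E)=\int_E\mu\,dx$ and measure concentration by

$$J(r)=\iint_{|x-y|<r}\mu(x)\mu(y)\,dx\,dy. \tag{12}$$

This is a continuous nondecreasing function of $r$.

**Lemma 4** *With an absolute constant $C$,*

$$J(2r)\le CJ(r),\qquad\sup_x\mu(B(x,r))^2\le CJ(r),\qquad\int_{\mathbb R^3}\mu(B(x,r))^2dx\le Cr^3J(r).$$

*Proof* Partition $\mathbb R^3$ into cubes $Q$ of side $r/2$. Then $\sum\mu(Q)^2\le J(r)$. Each cube lies within distance $2r$ of a bounded number of others, so $J(2r)\le C\sum\mu(Q)^2$. The other two quantities are at most $J(2r)$ and $Cr^3J(2r)$, respectively. □

## 3 Main Results

Functions on $\Omega$, including gradients and strains, are extended by zero to $\mathbb R^3$. The stress in Problem $\mathcal Q_n$ is

$$\sigma_n=\mathcal A(x,\varepsilon(u_n))+\tau_n,\qquad\tau_n=\frac1{\lambda_n}(|\varepsilon^D(u_n)|-k_n)^+\frac{\varepsilon^D(u_n)}{|\varepsilon^D(u_n)|}.$$

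**Theorem 5** *Assume (4)–(11). For every $\eta>0$ there is a constant $C$, independent of $n$, such that (3) holds.*

**Theorem 6** *Assume (4)–(11).*

(i) *For every $\eta>0$ there is a constant $C$, independent of $n$, such that*

$$\|\sigma_n\|_{H^{-1/2-\eta}(\mathbb R^3)}\le C,\qquad\|\sigma_n\|_{L^2(\Omega)}\le C\lambda_n^{-1/4-\eta}.$$

(ii) *Let $\lambda_n,\omega_n\to0$, $k_n\to k$, and $g_n\to g$ uniformly. Then a subsequence of $\{\sigma_n\}$ converges, weakly-$*$ as measures and strongly in $H^{-\alpha}(\mathbb R^3)$ for all $\alpha>1/2$, to a limit stress $\sigma=\mathcal A(x,\varepsilon(u))+\tau$. Here $\tau$ is a trace-free measure on $\overline\Omega$, and $\operatorname{Div}\sigma+f_0=0$ in $\Omega$.*

(iii) *The solution of Problem $\mathcal Q$ satisfies $\varepsilon(u)\in H^\alpha(\Omega)$ for every $\alpha<1/2$.*

The proofs require five lemmas, in which (4)–(11) are assumed. Constants $C$ may depend on the fixed data and on the exponents $q$ and $\eta$. They never depend on the choice of $\lambda_n,\omega_n,k_n,g_n$ within (8), nor on the length scales $h,s,r$.

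Fix $n$ and write $\lambda=\lambda_n$, $\omega=\omega_n$, $\varepsilon_n=\varepsilon(u_n)$. Put

$$\mu=|\tau_n|,\qquad N=\frac{\varepsilon_n^D}{\max\{k_n,|\varepsilon_n^D|\}},\qquad\delta=u_{n\nu}-g_n,\qquad\varpi=\frac{p_\nu(\delta)}\omega,\qquad\mathcal E=\lambda\|\mu\|_{L^2}^2 .$$

Then

$$\tau_n=\mu N,\qquad\varepsilon_n^D=k_nN+\lambda\tau_n,\qquad|N|\le1,\qquad|N|=1\text{ where }\mu>0, \tag{13}$$

and $\mathcal R_n\le\mathcal E+M\int_{\Gamma_3}\varpi\delta\,da$. Let $J$ be given by (12), and set

$$D(x)=\operatorname{dist}(x,\Gamma_1),\qquad m(r)=\mu(\{D<r\}).$$

**Lemma 7** *We have*

$$\|u_n\|_V+\|\mu\|_{L^1}+\|\varpi\|_{L^1(\Gamma_3)}+\mathcal E+\int_{\Gamma_3}\varpi\delta\,da\le C. \tag{14}$$

*There is $b\ge0$ with $\|b\|_{L^2(\Gamma)}\le C$ such that*

$$\Big|\int_\Omega\sigma_n\cdot\varepsilon(w)\,dx+\int_{\Gamma_3}\varpi w_\nu\,da\Big|\le\int_\Omega|f_0||w|\,dx+\int_\Gamma b|w|\,da\qquad\forall w\in V. \tag{15}$$

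*There are $G_1,G_2\ge0$ such that, for every $q<\infty$,*

$$|\nabla u_n|\le G_1+G_2,\qquad\|G_1\|_{L^q}\le C_q,\qquad\|G_2\|_{L^2}^2\le C\lambda\mathcal E\le C\lambda. \tag{16}$$

*Proof* Take $v=0$ in (2). We have $\tau_n\cdot\varepsilon_n=k_n\mu+\lambda\mu^2$ and $\varpi u_{n\nu}=\varpi\delta+\varpi g_n$. By (5),

$$j^0(u_n;-u_n)\le\alpha_j\|\gamma\|^2\|u_n\|_V^2+C\|u_n\|_V.$$

This gives (14). Taking $v=u_n\pm w$ gives (15), with $b=|f_2|$ on $\Gamma_2$ and $b=F+M(1+|u_n|)$ on $\Gamma_3$. For (16), cover $\Omega$ by finitely many star-shaped subdomains. On each of them, Proposition 2 gives $u_n=(\mathcal Pu_n+k_n\mathcal TN)+\lambda\mathcal T\tau_n$. □

We next construct an average that respects the clamping condition. Fix $q>3$. Call a pair $(h,s)$ *admissible* if

$$h\ge\sqrt\lambda,\qquad s\le s_1,\qquad\Lambda:=s/h\ge\Lambda_1,$$

where $s_1<1$ is small and $\Lambda_1\ge8$ is large, depending only on the data. For such a pair put

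$$\rho=\Lambda^4h^{1-3/q},\qquad\beta=s+\Lambda^{-1}\mathbf 1_{\{D<s\}}.$$

Let $\zeta$ equal $4$ on $[0,1/8]$, equal $-2$ on $[1/4,\infty)$, and be affine in between. For $x\in\overline\Omega$ define

$$T(x)=\Phi_s(x)+h\,\zeta(D(x)/s)\,X(\Phi_s(x)),\qquad B_x=B(T(x),h),$$

and, for a function $\psi$,

$$\overline\psi(x)=\frac1{|B_x|}\int_{B_x}\psi\,dz,\qquad o[\psi](x)=\frac1{|B_x|}\int_{B_x}|\psi(x)-\psi(z)|^2dz .$$

By (10), $T-\mathrm{id}$ has Lipschitz constant at most $C(s+\Lambda^{-1})\le1/2$, and

$$|T-\mathrm{id}|\le Cs,\qquad|\nabla T-I|\le C\beta. \tag{17}$$

Thus $T$ is bi-Lipschitz, and $\psi\mapsto\overline\psi$ is uniformly bounded on $L^2$ and $L^q$. Let $0\le\chi\le C$. By (16) and Hölder's inequality, the integral below is at most $C\|\chi\|_{L^1}^{1-2/q}+C\lambda$. Therefore

$$\int_\Omega\chi\Big(|\nabla u_n|^2+\overline{|\nabla u_n|}^{\,2}\Big)dx\le C\rho\qquad\text{if }0\le\chi\le C,\quad\|\chi\|_{L^1(\Omega)}\le C\Lambda^3s. \tag{18}$$

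By subdividing the triangles in (11), we partition $\Gamma_3$ into cells of diameter at most $s$ and area at least $s^2/C$, on each of which $\nu$ oscillates by at most $Cs$. Let $\langle\delta\rangle$ be the function equal on each cell to the mean of $\delta$ there.

**Lemma 8** *Let $(h,s)$ be admissible and let $v=\overline{u_n}$. Then $B_x\cap\Omega=\emptyset$ whenever $D(x)\le h$. Moreover, $v\in V$ and*

$$|\varepsilon(v)-\overline{\varepsilon_n}|\le C\beta\,\overline{|\nabla u_n|}\quad\text{a.e. in }\Omega, \tag{19}$$

$$\|u_n-v\|_{L^2(\Omega)}+\|u_n-v\|_{L^2(\Gamma)}\le C\rho, \tag{20}$$

$$|v_\nu-g_n-\langle\delta\rangle|\le C\rho+C(\rho\,\mathcal E)^{1/2}\quad\text{a.e. on }\Gamma_3. \tag{21}$$

*Proof* (i) *Position of the balls.* We may assume that $\Phi_s$ is $2$-Lipschitz. Let $D(x)\le h$, choose $x'\in\overline{\Gamma_1}$ with $|x-x'|\le h$, and put $y=\Phi_s(x')\in\Gamma$. Then

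$$|T(x)-y-4hX(y)|\le2h+Ch^2\le3h.$$

So $B_x\subset B(y+4hX(y),4h)$, which does not meet $\Omega$ by Proposition 3(a).

If $D(x)\ge s/4$, the same proposition gives $B(T(x),2h)\subset\Omega$. If $D(x)<s/4$, then (10) gives $\operatorname{dist}(T(x),\Gamma\setminus\Gamma_1)\ge s/2-Ch$. In both cases this distance is at least $2h$.

The zero extension of $u_n$ is locally in $H^1$ outside $\overline{\Gamma\setminus\Gamma_1}$. Hence $v$ is Lipschitz and $\nabla v=\overline{\nabla u_n}\,\nabla T$. It vanishes where $D\le h$, so $v\in V$, and (19) follows from (17).

(ii) *Proof of (20).* Fix $x_0\in\overline\Omega$. Apply Proposition 3(b) to $u_n$ with $t=C_1s$, where $C_1$ is large. Let $c$ be the resulting vector and put

$$\Theta(x_0)=s^{-1}\int_{B(x_0,Cs)}|\nabla u_n|^2dx,$$

where $B(x_0,Cs)$ is the larger ball in that proposition.

Let $x\in\overline\Omega\cap B(x_0,s)$, so that $B_x\subset B(x_0,t)$. If $B_x\not\subset\Omega$, then $D(x)<s/4$. In that case (10) shows that $B(x_0,t)$ contains a ball of radius $s$, centred on $\Gamma_1$, whose intersection with $\Gamma$ lies in $\Gamma_1$. This intersection has area at least $s^2/C$ and $u_n$ vanishes on it, so $|c|^2\le C\Theta(x_0)$. In either case,

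$$|v(x)-c|^2\le C\Lambda^3\Theta(x_0). \tag{22}$$

Consequently,

$$s^{-3}\int_{\Omega\cap B(x_0,s)}|u_n-v|^2dx+s^{-2}\int_{\Gamma\cap B(x_0,s)}|u_n-v|^2da\le C\Lambda^3\Theta(x_0).$$

We sum over coverings of $\Omega$ and of $\Gamma$ with bounded overlap. This gives $\|u_n-v\|_{L^2(\Omega)}^2\le C\Lambda^3s^2\le C\rho^2$ and, by (18),

$$\|u_n-v\|_{L^2(\Gamma)}^2\le C\Lambda^3s\int_{\{\operatorname{dist}(x,\Gamma)<Cs\}}|\nabla u_n|^2dx\le C\rho^2 .$$

(iii) *Proof of (21).* By Proposition 3(c), (14), (16) and the Hardy–Littlewood–Sobolev inequality, $|u_n|\le C+G_3$ with $\|G_3\|_{L^6}\le C\sqrt\lambda$. Thus $|v|\le C+C(\lambda/h)^{1/2}\le C$.

For $x$ in a cell $Z$, the quantity $v_\nu(x)-g_n(x)-\langle\delta\rangle(x)$ is the mean over $y\in Z$ of

$$v(x)\cdot(\nu(x)-\nu(y))+(v(x)-u_n(y))\cdot\nu(y)+g_n(y)-g_n(x).$$

By (22) and Proposition 3(b) with $x_0=x$, its modulus is at most $Cs+C(\Lambda^3\Theta(x))^{1/2}$. Finally, (16) gives $\Theta(x)\le C(s^{2-6/q}+\lambda\mathcal E/s)$, and $\lambda/s\le h$. This proves (21). □

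The first key inequality bounds oscillation in terms of concentration.

**Lemma 9** *For an admissible pair $(h,s)$ put*

$$Y=\mathcal E+m(h)+\int_\Omega\mu\,o[N]\,dx+\int_\Omega o[\varepsilon_n]\,dx+\int_{\Gamma_3}\varpi(\delta-\langle\delta\rangle)\,da .$$

*All five terms are nonnegative, and*

$$Y\le C\big(\lambda h^{-3}J(h)+\rho+h^{-3/q}\Lambda^{-1}m(s)\big). \tag{23}$$

*Proof* We use (15) with $w=u_n-v$, where $v=\overline{u_n}$. By (20), its right-hand side is at most $C\rho$. We bound the terms on its left-hand side from below.

(i) *The locking term.* Where $\mu(x)>0$ we have $1-N(x)\cdot N(z)\ge\frac12|N(x)-N(z)|^2$. Since $\tau_n$ is trace-free, (13) gives

$$\int_\Omega\tau_n\cdot(\varepsilon_n-\overline{\varepsilon_n})\,dx\ge\frac{k_n}2\int_\Omega\mu\,o[N]\,dx+\frac12\mathcal E-\frac\lambda2\|\overline\mu\|_{L^2}^2 .$$

A change of variables and Lemma 4 give $\|\overline\mu\|_{L^2}^2\le Ch^{-3}J(h)$. By (19), (16) and the bound $\overline{G_1}\le Ch^{-3/q}$,

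$$\int_\Omega\mu\,|\varepsilon(v)-\overline{\varepsilon_n}|\,dx\le Ch^{-3/q}\big(s+\Lambda^{-1}m(s)\big)+C(s+\Lambda^{-1})\mathcal E .$$

The last constant does not depend on $q$. We choose $s_1,\Lambda_1$ so that the last term is at most $\mathcal E/4$. Then

$$\int_\Omega\tau_n\cdot\varepsilon(w)\,dx\ge\frac{k_n}2\int_\Omega\mu\,o[N]\,dx+\frac{\mathcal E}4-C\big(\lambda h^{-3}J(h)+\rho+h^{-3/q}\Lambda^{-1}m(s)\big). \tag{24}$$

If $D(x)<h$, then $N=0$ on $B_x$. Hence $m(h)\le\int_\Omega\mu\,o[N]\,dx$.

(ii) *The elastic term.* Put $e(z)=W(z,\varepsilon_n(z))$ in $\Omega$, so that $0\le e\le C|\nabla u_n|^2$. Strong convexity and (9) give, for $x\in\Omega$ and $z\in B_x$,

$$\mathcal A(x,\varepsilon_n(x))\cdot(\varepsilon_n(x)-\varepsilon_n(z))\ge e(x)-e(z)+\frac{m_{\mathcal A}}2|\varepsilon_n(x)-\varepsilon_n(z)|^2-|a(x)-a(z)|\,|\varepsilon_n(z)|^2 .$$

This also holds for $z\notin\Omega$, where $e$ and $\varepsilon_n$ vanish. We average over $z$ and integrate over $x$.

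We have $\int_\Omega\overline e\,dx=\int e\,\kappa\,dz$, where $\kappa(z)=|T^{-1}(B(z,h))|/|B(z,h)|$. By (17), $\kappa\le1+Cs+C\mathbf 1_{\{D<Cs\}}$. So (18) yields $\int_\Omega(e-\overline e)\,dx\ge-C\rho$.

The term containing $a$ contributes at most $\int\chi|\nabla u_n|^2dz$ in modulus, where

$$\chi(z)=\frac1{|B(z,h)|}\int_{T^{-1}(B(z,h))}|a(x)-a(z)|\,dx\le C .$$

The zero extension of $a$ belongs to $BV(\mathbb R^3)$. Therefore

$$\|\chi\|_{L^1}\le Ch^{-3}\int_{|y|<Cs}\|a(\cdot+y)-a\|_{L^1}\,dy\le C\Lambda^3s,$$

and (18) applies again.

Finally, (19) and (18) with $\chi=\beta$ give $\int_\Omega|\varepsilon_n|\,|\varepsilon(v)-\overline{\varepsilon_n}|\,dx\le C\rho$. Altogether,

$$\int_\Omega\mathcal A(x,\varepsilon_n)\cdot\varepsilon(w)\,dx\ge\frac{m_{\mathcal A}}2\int_\Omega o[\varepsilon_n]\,dx-C\rho. \tag{25}$$

(iii) *The contact term.* Since $w_\nu=\delta-(v_\nu-g_n)$, estimates (21) and (14) and Young's inequality give

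$$\int_{\Gamma_3}\varpi w_\nu\,da\ge\int_{\Gamma_3}\varpi(\delta-\langle\delta\rangle)\,da-\frac{\mathcal E}8-C\rho. \tag{26}$$

The integral on the right equals $\omega^{-1}\int_{\Gamma_3}(p_\nu(\delta)-p_\nu(\langle\delta\rangle))(\delta-\langle\delta\rangle)\,da$, so it is nonnegative. Adding (24)–(26) proves (23). □

The second key inequality goes in the opposite direction. Define

$$H(r)=\iint\Big(1-\frac{|x-y|}r\Big)^+\mu(x)\mu(y)\,dx\,dy,$$

$$I(r)=\iint_{|x-y|<r}|N(x)-N(y)|^2\mu(x)\mu(y)\,dx\,dy .$$

The function $H$ is locally Lipschitz on $(0,\infty)$, and $H\le J\le CH$ by Lemma 4.

**Lemma 10** *For a.e. $r\in(0,1)$,*

$$2H(r)-rH'(r)\le CJ(r)^{1/2}\big(I(r)^{1/2}+r+m(r)\big). \tag{27}$$

*Proof* Direct differentiation gives

$$2H(r)-rH'(r)=\int\mu(y)S(y)\,dy,\qquad S(y)=\int_{B(y,r)}\Big(2-\frac{3|x-y|}r\Big)\mu(x)\,dx .$$

By Lemma 4, the points $y$ with $D(y)<r$ contribute at most $CJ(r)^{1/2}m(r)$.

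Now fix $y$ with $D(y)\ge r$ and $\mu(y)>0$. The tensor $N(y)$ is trace-free and has norm one. So its largest eigenvalue is at least $1/\sqrt6$ and its smallest is at most $-1/\sqrt6$. Choose corresponding eigenvectors and let $P$ be the orthogonal projection onto the plane they span. Let $G$ be the inverse of $N(y)$ on this plane and zero on its orthogonal complement. Then $N(y)G=P$ and $|G|\le C$.

The field

$$w(x)=\Big(1-\frac{|x-y|}r\Big)^+G(x-y)$$

belongs to $V$, and $|w|\le Cr$, $|\nabla w|\le C$. With $z=x-y$ and $0<|z|<r$,

$$N(y)\cdot\nabla w(x)=\Big(1-\frac{|z|}r\Big)\operatorname{tr}P-\frac{|Pz|^2}{r|z|}\ge2-\frac{3|z|}r .$$

Multiply by $\mu(x)$, integrate, and write $\mu(x)N(y)=\tau_n(x)+\mu(x)(N(y)-N(x))$. Then (15) gives

$$S(y)\le C\int_{B(y,r)}|N(x)-N(y)|\,\mu(x)\,dx+C\int_{B(y,r)}|\varepsilon_n|\,dx+Cr\,\ell(B(y,r)).$$

Here $\ell=|f_0|\,dx+(b+\varpi\mathbf 1_{\Gamma_3})\,da$ is a measure of mass at most $C$. The tensor $G$ no longer appears, so no measurable selection is needed.

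We integrate against $\mu(y)\,dy$. By the Cauchy–Schwarz inequality, the first term contributes at most $CJ(r)^{1/2}I(r)^{1/2}$. By Fubini's theorem and Lemma 4, the other two contribute at most

$$C\int|\varepsilon_n(x)|\,\mu(B(x,r))\,dx+Cr\int\mu(B(x,r))\,d\ell(x)\le C(r^{3/2}+r)J(r)^{1/2}.$$

This proves (27). □

We combine the two inequalities at a scale determined by the solution.

**Lemma 11** *Let $0<\eta<1/2$. There is $h_*$ with $\sqrt\lambda\le h_*\le C\lambda^{1/(2+2\eta)}$ such that*

$$\mathcal E\le Ch_*^{1-\eta},\qquad\int_{\Gamma_3}\varpi\delta\,da\le C(h_*+\omega^{1/3})^{1-\eta}, \tag{28}$$

$$J(r)\le Cr^{2-3\eta}\qquad(0<r\le1), \tag{29}$$

$$\iint_{x,y\in\Omega,\ |x-y|<r}|\varepsilon_n(x)-\varepsilon_n(y)|^2dx\,dy\le Cr^{4-\eta}\qquad(h_*\le r\le1). \tag{30}$$

*Proof* Define

$$h_*=\min\{h\ge\sqrt\lambda:\ \lambda J(r)\le r^4\ \text{ for all }r\ge h\}.$$

Since $J\le C$, we have $h_*\le C\lambda^{1/4}$. By continuity,

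$$h_*=\sqrt\lambda\qquad\text{or}\qquad\lambda J(h_*)=h_*^4. \tag{31}$$

We also have the elementary bound

$$J(r)\le Cr^3\|\mu\|_{L^2}^2=Cr^3\mathcal E/\lambda. \tag{32}$$

Let $h_0>0$ be a small constant, chosen below in terms of $\eta$ and the data. If $h_*>h_0$, then $\lambda$ is bounded below, and all assertions follow from (14) and (32). So assume $h_*\le h_0$.

(i) *The mass near the clamped part.* Put $\theta=\eta/8$ and define $q$ by $3/q=\theta\eta/2$. For $h_*\le h\le h_0$ take $s=h^{1-\theta}$. This pair is admissible if $h_0$ is small. Moreover, $\rho\le h^{1-\eta}$ and $\lambda h^{-3}J(h)\le h$.

Let $Z=\sup_{h_*\le r\le1}m(r)/r^{1-\eta}$, which is finite. Lemma 9 gives

$$m(h)\le Y\le Ch^{1-\eta}\big(1+Zh^{\theta\eta/2}\big).$$

Choose $h_0$ so that $Ch_0^{\theta\eta/2}\le1/2$. As $m(r)\le C$ for $r\ge h_0$, we obtain $Z\le C+Z/2$. Hence

$$m(r)\le Cr^{1-\eta}\quad(h_*\le r\le1),\qquad Y\le Ch^{1-\eta}\quad(h_*\le h\le h_0). \tag{33}$$

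(ii) *Proof of (28).* The bound on $\mathcal E$ is (33) with $h=h_*$. Next, by (7) and (14),

$$\langle\delta\rangle\le Cs^{-2}\int_{\Gamma_3}\delta^+da\le C\omega h^{-2}.$$

Thus $\int_{\Gamma_3}\varpi\delta\,da\le Y+C\omega h^{-2}$. Take $h=\max\{h_*,\omega^{1/3}\}$ if this number is at most $h_0$. Otherwise (14) suffices.

(iii) *Oscillation estimates.* Let $h_*\le r\le h_0/4$ and $h=4r$. If $x,y\in\Omega$ and $|x-y|<r$, then $B(T(x),h/2)\subset B_x\cap B_y$. Averaging over this smaller ball gives, for any $\psi$,

$$|\psi(x)-\psi(y)|^2\le16\big(o[\psi](x)+o[\psi](y)\big).$$

With $\psi=\varepsilon_n$, this and (33) give (30). With $\psi=N$ and Lemma 4, they give

$$I(r)\le Cr^{1-\eta}J(r)^{1/2}. \tag{34}$$

For $h_0/4<r\le1$, both (30) and (34) follow from (14).

(iv) *Closing the estimate.* Insert (33) and (34) in (27). By Young's inequality, for a.e. $r\in(h_*,1)$,

$$2H-rH'\le CH^{3/4}r^{(1-\eta)/2}+CH^{1/2}r^{1-\eta}\le\eta H+Cr^{2-2\eta}.$$

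Equivalently, $-(r^{\eta-2}H)'\le Cr^{-1-\eta}$. We integrate from $r$ to $1$ and use $H(1)\le C$ to find

$$J(r)\le Cr^{2-2\eta}\qquad(h_*\le r\le1).$$

Either alternative in (31) now implies $h_*^{2+2\eta}\le C\lambda$. For $r<h_*$, estimates (32) and (28) give

$$J(r)\le Cr^3h_*^{-1-3\eta}\le Cr^{2-3\eta}.$$

This proves (29). □

*Proof of Theorem 5* Since $\eta$ in Lemma 11 is arbitrary, (28) shows that for every $\eta>0$

$$\mathcal E\le C\lambda^{1/2-\eta},\qquad\mathcal R_n\le C\epsilon,\qquad\text{where }\epsilon=\lambda^{1/2-\eta}+\omega^{1/3-\eta}. \tag{35}$$

We may assume $\eta\le1/12$.

(i) *Removing the penalty.* Keep $k_n,g_n$ fixed and let $u^{(i)}$ solve (2) with parameters $2^{-i}\lambda$ and $2^{-i}\omega$, so that $u^{(0)}=u_n$. By (35), the corresponding penalty energies satisfy $\mathcal R^{(i)}\le C2^{-i/4}\epsilon$.

Use unprimed and primed symbols for the quantities belonging to $u^{(i)}$ and $u^{(i+1)}$. By (13), $(\tau-\tau')\cdot(N-N')\ge0$. Hence

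$$-(\tau-\tau')\cdot(\varepsilon-\varepsilon')\le2^{1-i}\lambda\,\mu\mu',\qquad-(\varpi-\varpi')(\delta-\delta')\le\varpi(\delta')^++\varpi'\delta^+ .$$

Test each of the two inequalities with the other solution and add. Using (4), (5) and (7), we obtain

$$(m_{\mathcal A}-\alpha_j\|\gamma\|^2)\,\|u^{(i)}-u^{(i+1)}\|_V^2\le C\big(\mathcal R^{(i)}+\mathcal R^{(i+1)}\big)\le C2^{-i/4}\epsilon .$$

So $u^{(i)}$ converges in $V$ to some $u^*$, and $\|u_n-u^*\|_V^2\le C\epsilon$.

Let $K_n$ be the set $K$ with $k_n,g_n$ in place of $k,g$. Since $\mathcal R^{(i)}$ is bounded, $u^*\in K_n$. For $v\in K_n$ the penalty term in (2) is nonpositive. Passing to the limit by the upper semicontinuity of $j^0$, we see that $u^*$ solves (1) with $K_n$ in place of $K$.

(ii) *Changing the data.* Let $t=M(|k_n-k|+\|g_n-g\|_{L^\infty})$. Then $u/(1+t)\in K_n$ and $u^*/(1+t)\in K$. Use these test fields in the inequalities for $u^*$ and $u$, respectively, and add. The solutions are bounded in $V$ and $\varphi$ is Lipschitz. Also, $j^0$ is subadditive in the direction, with $|j^0(v;w)|\le C(1+\|v\|_V)\|w\|_V$. Therefore

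$$(m_{\mathcal A}-\alpha_j\|\gamma\|^2)\,\|u^*-u\|_V^2\le Ct.$$

Together with step (i) and (35), this proves (3). □

*Proof of Theorem 6* (i) The elastic part of $\sigma_n$ is bounded in $L^2$, and $\|\tau_n\|_{L^2}^2=\mathcal E/\lambda$. So (35) gives the second estimate.

Let $1/2<\alpha<3/2$. The kernel of $(1-\Delta)^{-\alpha}$ is positive and at most $C|x|^{2\alpha-3}$. Hence

$$\|\tau_n\|_{H^{-\alpha}(\mathbb R^3)}^2\le C\iint\frac{\mu(x)\mu(y)}{|x-y|^{3-2\alpha}}\,dx\,dy\le C+C\sum_{i\ge0}2^{i(3-2\alpha)}J(2^{-i}).$$

The series is uniformly bounded by (29), applied with $3\eta<2\alpha-1$.

(ii) The fields $\tau_n$ are supported in $\overline\Omega$. They are bounded in $L^1$ and in every $H^{-\alpha}$ with $\alpha>1/2$. The convergence follows from weak-$*$ compactness, Rellich's theorem and Theorem 5. Compactly supported variations in (2) give $\operatorname{Div}\sigma_n+f_0=0$ in $\Omega$, and this passes to the limit.

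(iii) Choose parameters as in (ii). Then $h_*\to0$ and $\varepsilon_n\to\varepsilon(u)$ in $L^2$. So (30) holds for $\varepsilon(u)$ and all $r\in(0,1]$. For $0<\alpha<1/2$, the squared Gagliardo seminorm of order $\alpha$ of $\varepsilon(u)$ is therefore at most $C+C\sum_i2^{-i(1-\eta-2\alpha)}$. This is finite when $\eta<1-2\alpha$. □

## 4 Relevant Particular Cases

**(a) Boundary partitions.** Condition (10) holds in each of the following situations.

- The set $\Gamma_1$ is a union of connected components of $\Gamma$. Take $\Phi_s=\mathrm{id}$.
- The domain is convex and $\Gamma_1$ is a relatively open convex part of a flat face. Take the homothety of ratio $1-Cs$ centred at a point of $\Gamma_1$.
- The boundary is smooth and $\Gamma_1$ is bounded by finitely many disjoint smooth closed curves. Take the flow, at time $Cs$, of a smooth field that is tangent to $\Gamma$ and points strictly into $\Gamma_1$ along these curves.

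Condition (11) holds for unions of faces of a polyhedron, and for parts of a smooth boundary bounded by finitely many disjoint smooth closed curves. The sets $\overline{\Gamma_1}$ and $\overline{\Gamma_3}$ may meet.

**(b) Composite materials.** For linear elasticity with the usual symmetries, (9) holds when the elasticity tensor is bounded and of bounded variation. One takes $a$ to be this tensor. This includes bodies made of finitely many homogeneous phases occupying Lipschitz subdomains.

**(c) Choice of the parameters.** Equal parameters give the method of [21]. The two contributions in (3) are balanced when the contact penalty is stiffer than the locking penalty. Theorems 5 and 6 give the following.

**Corollary 12** *Assume (4)–(11), let $\eta>0$, and put $d_n=|k_n-k|+\|g_n-g\|_{L^\infty(\Gamma_3)}$.*

(i) *If $\omega_n=\lambda_n$, then $\|u_n-u\|_V\le C(\lambda_n^{1/6-\eta}+d_n^{1/2})$.*

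(ii) *If $\omega_n\le\lambda_n^{3/2}$, then $\|u_n-u\|_V\le C(\lambda_n^{1/4-\eta}+d_n^{1/2})$.*

(iii) *For every choice of $\omega_n$, $\ \|(|\varepsilon^D(u_n)|-k_n)^+\|_{L^2(\Omega)}\le C\lambda_n^{3/4-\eta}$.*

## 5 Two Examples in Mechanics

We now show that the exponents in (3) and the Sobolev exponent in Theorem 6(i) are optimal. In cylindrical coordinates $(r,\vartheta,x_3)$, let $\Omega=\{r<1,\ 0<x_3<1\}$. Let $\Gamma_1$ be the bottom face and $\Sigma$ the lateral surface. We take

$$\mathcal A(x,\xi)=\xi,\qquad F=0,\qquad j_\nu=0,\qquad p_\nu(t)=t^+,\qquad k_n=k,\qquad g_n=g.$$

*The twisted bar.* Let $\Gamma_3=\emptyset$, $k=1/\sqrt2$ and $f_0=0$. Let $f_2=e_\vartheta$ on $\Sigma$ and $f_2=\frac r2e_\vartheta$ on the top face. Torsion is a classical source of concentrated stresses in locking materials; compare [7].

*The conical obstacle.* Let $\Gamma_3$ be the top face, $k=1$, $f_0=e_3$, $f_2=0$ and $g=\frac14+Lr$, where $L\ge1$ is fixed in the proof below.

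Both examples satisfy (4)–(11).

**Theorem 13** *There are $L\ge1$ and $c>0$ such that the following hold.*

(i) *For the twisted bar, $\|u_n-u\|_V\ge c\lambda_n^{1/2}$. If $\lambda_n=\omega_n=2^{-n}$, then $\limsup\lambda_n^{-1/2}\mathcal R_n>0$. No limit stress in Theorem 6(ii) belongs to $L^1(\mathbb R^3)$ or to $H^{-1/2}(\mathbb R^3)$.*

(ii) *For the conical obstacle, $\|u_n-u\|_V\ge c\omega_n^{1/3}$. If $\lambda_n=\omega_n=2^{-n}$, then $\limsup\omega_n^{-1/3}\mathcal R_n>0$.*

In the first example $u_n$ does not depend on $\omega_n$. So the theorem shows that neither exponent in (3) can be increased.

*Proof* (a) *Reduction to an energy gap.* The field $u$ minimizes $\Pi(v)=\frac12\|v\|_V^2-\langle f,v\rangle$ on $K$. The field $u_n$ minimizes on $V$ the functional

$$\Pi_n(v)=\Pi(v)+\frac1{2\lambda_n}\|(|\varepsilon^D(v)|-k)^+\|_{L^2(\Omega)}^2+\frac1{2\omega_n}\|(v_\nu-g)^+\|_{L^2(\Gamma_3)}^2 .$$

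Put $\Delta_n=\Pi(u)-\Pi_n(u_n)$. Then

$$0\le\Delta_n\le\Pi(u)-\Pi(u_n)\le C\|u_n-u\|_V .$$

If $\lambda_n=\omega_n=2^{-n}$, then $\Delta_n\to0$ by Theorem 5, and

$$\Delta_n-\Delta_{n+1}\le\Pi_{n+1}(u_n)-\Pi_n(u_n)=\tfrac12\mathcal R_n.$$

Thus $\Delta_n\le\frac12\sum_{i\ge n}\mathcal R_i$. All the lower bounds follow once we prove $\Delta_n\ge c\lambda_n^{1/2}$ in the first example and $\Delta_n\ge c\omega_n^{1/3}$ in the second.

(b) *The twisted bar.* We claim that $u=x_3r\,e_\vartheta$. This field satisfies $|\varepsilon^D(u)|=kr$, and integration by parts gives

$$\langle f-Au,v\rangle=\int_\Sigma v_\vartheta\,da\qquad\forall v\in V.$$

For $v\in K$ we have

$$\partial_3v_\vartheta+r^{-1}\partial_\vartheta v_3=2e_\vartheta\cdot\varepsilon(v)e_3\le\sqrt2\,k=1.$$

Multiply by $1-x_3$ and integrate over the cylinder $\{r=r_0\}$, for a.e. $r_0<1$. This gives $\int_{\{r=r_0\}}v_\vartheta\,da\le\pi r_0$. Letting $r_0\to1$, we find $\int_\Sigma v_\vartheta\,da\le\pi=\int_\Sigma u_\vartheta\,da$. So $u$ solves Problem $\mathcal Q$.

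For $0<t<1$, the field $(1+t)u$ exceeds the locking bound by at most $t$, in a layer of thickness at most $t$. Hence

$$\Pi_n((1+t)u)\le\Pi(u)-\pi t+Ct^2+Ct^3/\lambda_n .$$

Taking $t$ to be a small multiple of $\lambda_n^{1/2}$ gives $\Delta_n\ge c\lambda_n^{1/2}$.

Now let $\lambda_n\to0$. Since $\int_\Omega\tau_n\cdot\varepsilon(v)\,dx=\langle f-Au_n,v\rangle$ for $v\in V$, we have

$$k\int_\Omega(1-r)|\tau_n|\,dx\le\int_\Omega\tau_n\cdot\varepsilon(u_n-u)\,dx\to0,\qquad\int_\Omega\tau_n\cdot\varepsilon(u)\,dx\to\pi .$$

So every limit $\tau$ is a nonzero measure supported on $\overline\Sigma$. It is not a function. It does not belong to $H^{-1/2}(\mathbb R^3)$ either, since that space contains no nonzero distribution supported on a smooth surface.

(c) *The conical obstacle.* Let $\hat u=(x_3-x_3^2/2)e_3$. Then $f=A\hat u$, $|\varepsilon^D(\hat u)|\le1$, and $\hat u_\nu=1/2$ on $\Gamma_3$. So $u$ is the projection of $\hat u$ onto $K$. In particular, $u\ne\hat u$ and $\|u\|_V\le\|\hat u\|_V$.

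Let $x_0$ be the centre of the top face. By Proposition 2 and Morrey's embedding, $u$ is continuous on $\overline\Omega$. Apply the same results on the half-balls $\Omega\cap B(x_0,t)$, $0<t\le1$. By scaling, there are polynomial fields $R_t$ of degree at most two such that $|u-R_t|\le Ct$ there and $|\nabla^2R_1|\le C$. The constants do not depend on $L$.

For $t\le t'\le\min\{2t,1\}$ it follows that $|\nabla^2R_t-\nabla^2R_{t'}|\le C/t$. Summing over dyadic scales gives $|\nabla^2R_t|\le C/t$. Hence, for horizontal vectors $z$ with $|z|\le1$,

$$|u(x_0+z)+u(x_0-z)-2u(x_0)|\le2C_0|z|,$$

with $C_0$ independent of $L$. Uniqueness and symmetry give $u_3(x_0+z)=u_3(x_0-z)$, and continuity gives $u_3(x_0)\le1/4$. With $L=C_0+1$ we conclude that

$$u_\nu-g\le-r\qquad\text{on }\Gamma_3 .$$

For $0<t<1$, the field $v_t=u+t(\hat u-u)$ satisfies the locking constraint, and $v_{t\nu}-g\le t/4-r$ on $\Gamma_3$. Therefore

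$$\Pi_n(v_t)\le\Pi(u)-\frac t2\|u-\hat u\|_V^2+\frac{t^2}{\omega_n}\operatorname{meas}\big(\Gamma_3\cap B(x_0,t)\big). \tag{36}$$

The last term is at most $\pi t^4/\omega_n$. Taking $t$ to be a small multiple of $\omega_n^{1/3}$ gives $\Delta_n\ge c\omega_n^{1/3}$. □

Some condition on $\Gamma_3$ is necessary for any algebraic rate. Step (c), up to (36), remains valid if $\Gamma_3$ is an open subset of the top face that is symmetric about $x_0$ and has $x_0$ in its closure. For a double cusp with $\operatorname{meas}(\Gamma_3\cap B(x_0,t))\le e^{-1/t}$, it gives $\|u_n-u\|_V\ge c/|\log\omega_n|$ for small $\omega_n$.

We end with the mechanical meaning of the two exponents. A von Mises locking body can carry a finite part of its load on a surface. The penalty method gains energy of order $\lambda_n^{1/2}$ by violating the locking condition in a layer of that thickness. Locking can also prevent the body from conforming to a sharp obstacle, and the method then gains energy of order $\omega_n^{1/3}$ by penetrating near a single point. Under hypotheses (4)–(11), Theorem 5 shows that no other mechanism is worse, up to an arbitrarily small loss in the exponents. The two effects are of the same size when $\omega_n=\lambda_n^{3/2}$, a choice made possible by the $n$-dependent penalty operators of [21].
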